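\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\sa}{\mathbf{a}}
\newcommand{\sn}{\mathbf{n}}
\newcommand{\ma}{m_{\sa}}
\newcommand{\mn}{m_{\sn}}
\newcommand{\mw}{m_{\omega}}
\newcommand{\mbar}{\bar{m}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\bar{\lambda}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Information Design for Regulating Traffic Flows\\ on Two Routes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transportation authority can limit the traffic on a side route by choosing what it tells travelers about incidents on the main route. Wu and Amin studied this problem for two parallel routes with affine costs and two network states, when a common signal reaches only a fraction of the travelers. Their main theorem gives the information structure that minimizes the average spillover above a threshold. It assumes that the threshold lies between the two complete-information flows and is exceeded when no information is given. We give a short, self-contained proof of this theorem for every fraction of informed travelers. The proof rests on two facts: the routes have equal expected costs in equilibrium, and a signal can move only those who receive it. Together they give a single lower bound on the spillover, and a single construction attains the bound in all three regimes of the theorem. The equality case shows that the optimal structure is unique if the informed fraction is positive and the incident is not certain.
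\end{abstract}

\section{INTRODUCTION}
News of an incident on a highway sends drivers onto nearby streets. Withholding the news does not remove the problem, since drivers who fear an incident will use those streets on ordinary days as well. Wu and Amin \cite{WA} modeled this trade-off as a problem of Bayesian persuasion \cite{KG}. In their model, a central authority observes whether the first of two routes has an incident, and sends a signal to a fraction $\lambda$ of the travelers. Its goal is to minimize the expected equilibrium flow above a threshold on the second route.

Their main result \cite[Theorem 1]{WA} treats intermediate thresholds and sufficiently likely incidents, and has three regimes. For small $\lambda$, the authority reveals the state. For intermediate $\lambda$, it reports an incident with a probability that decreases in $\lambda$. For large $\lambda$, this probability is constant. The argument outlined in \cite{WA}, which omits detailed proofs, has four ingredients: a two-case formula for the equilibrium under every information structure; a change of variables to posterior beliefs; a lemma that locates the optimum in one of the two cases; and a lemma showing that the optimal flow never falls below the threshold. A nonlinear optimization problem then remains to be solved. We ask: \emph{Can optimality be proved without computing the equilibria of the competing information structures?}

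We show that it can, and we use none of the four ingredients. In equilibrium, enough traffic must move to the second route to equalize the expected costs. A unit of traffic closes more of the cost gap during an incident than in the nominal state, so the authority wants as little spillover as possible in the nominal state. However, the spillovers in the two states differ by at most the mass of informed travelers. This reasoning amounts to one chain of inequalities (Lemma~\ref{lem:bound}), which is tight for one explicit equilibrium (Lemma~\ref{lem:attain}). The three regimes of Theorem~\ref{thm:main} appear when we write this equilibrium out.

The model, the theorem, and the optimal structure are due to Wu and Amin; our contribution is the proof, including its equality case. The two facts that we start from are also known. Equality of expected costs is implicit in \cite[Proposition 1]{WA}, which builds on \cite{WLA,WAO}. The limit on how much flow a signal can move is the information impact constraint of Wu, Amin, and Ozdaglar \cite{WAO}. That paper also proves uniqueness of equilibrium edge loads, for which we use the classical monotonicity argument \cite{Smith,Dafermos}. Certifying a signal by a matching bound is the usual weak duality method; see \cite{Kolotilin,DM} for its use in persuasion. Information design for minimizing travel time is studied in \cite{DKM,GHKK,ZS}. Among these papers, Zhu and Savla \cite{ZS} allow partial participation and, as we do, treat the equilibrium conditions as constraints; their approach is computational. We know of no other proof of the spillover theorem, although we have not consulted the text of the related thesis \cite{Wu}. No cited result is needed in our proofs.

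Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:BWE} proves the equilibrium properties that we need, and Sec.~\ref{sec:design} proves the theorem.

\section{Model}\label{sec:model}
\subsection{Network}
A mass $D$ of non-atomic players chooses between parallel routes $r_1$ and $r_2$. The state $\omega$ is $\sa$ (incident) with probability $p$, and $\sn$ (nominal) otherwise. At flows $f_1$ and $f_2$, the route costs are\footnote{In the display that defines $c_1^{\sn}$ in \cite{WA}, $f_2$ and $b_2$ are misprints for $f_1$ and $b_1$.}
\[
c_1^{\omega}(f_1)=\alpha_1^{\omega}f_1+b_1, \qquad c_2(f_2)=\alpha_2f_2+b_2.
\]
As in \cite{WA}, we assume $\alpha_1^{\sa}>\alpha_2>\alpha_1^{\sn}>0$ and $0<b_2-b_1<\alpha_1^{\sn}D$. We write
\[
\mw=\alpha_1^{\omega}+\alpha_2, \qquad \mbar=p\ma+(1-p)\mn, \qquad K=\alpha_2D+b_2-b_1.
\]
We use these assumptions only through their consequences
\begin{equation}\label{eq:assume}
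0<\mn<\ma, \qquad 0<K<\mn D.
\end{equation}

\subsection{Information Structure and Traffic Flow Regulation}
The authority commits to an \emph{information structure} $\pi$, which sends signal $s\in\{\sa,\sn\}$ with probability $\pi(s|\omega)$ in state $\omega$. The signals are labeled so that $\pi(\sa|\sa)\geq\pi(\sa|\sn)$. We call a signal \emph{active} if it has positive probability, and write $\E$ for expectation over $(\omega,s)$.

Population 1 has mass $\lambda D$, where $\lambda\in[0,1]$, and divides itself between the routes after seeing $s$. Population 2 has mass $(1-\lambda)D$, and its division cannot depend on $s$. The resulting flows satisfy $f_1(s)+f_2(s)=D$. Given a threshold $\tau$, the \emph{excess flow} on $r_2$ and the \emph{average spillover} are
\[
y(s)=f_2(s)-\tau, \qquad L(\pi,f)=\E[y_+],
\]
where $x_+=\max\{x,0\}$. Only population 1 can react to the signal, so
\begin{equation}\label{eq:impact}
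|y(\sa)-y(\sn)|\leq\lambda D.
\end{equation}

\subsection{Information Design Problem}
Route choices depend on the cost gap
\begin{equation}\label{eq:gap}
\delta=c_1^{\omega}(f_1(s))-c_2(f_2(s))=\mw f_1(s)-K.
\end{equation}
For an active signal $s$, let $d(s)=\E[\delta\mid s]$. A routing is a \emph{Bayesian Wardrop equilibrium} if all players use routes of least expected cost given their information:
\begin{itemize}
\item[-] After an active signal $s$, population 1 uses only $r_2$ if $d(s)>0$, and only $r_1$ if $d(s)<0$.
\item[-] Population 2 uses only $r_2$ if $\E[\delta]>0$, and only $r_1$ if $\E[\delta]<0$.
\end{itemize}
For a given $\lambda$, the design problem is to minimize $L(\pi,f)$ over all pairs in which $f$ is an equilibrium flow under $\pi$.

\section{Bayesian Wardrop Equilibrium}\label{sec:BWE}
The following result takes the place of a formula for the equilibrium.

\begin{proposition}\label{prop:BWE}
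For any $\pi$ and $\lambda$, every equilibrium satisfies $\E[\delta]=0$. Any two equilibria have the same flows at every active signal.
\end{proposition}

\begin{proof}
If $\E[\delta]>0$, then $d(s)>0$ for some active $s$. After that signal both populations avoid $r_1$, so $d(s)=-K<0$, a contradiction. If $\E[\delta]<0$, then $d(s)<0$ for some active $s$. After that signal both populations avoid $r_2$, so $d(s)\geq\mn D-K>0$, again a contradiction.

Let $f$ and $f'$ be equilibrium flows with gaps $\delta$ and $\delta'$. With the costs held fixed at their values under $f$, neither population gains by changing its routing. Hence $\E[\delta\,(f_1-f_1')]\leq0$, and symmetrically $\E[\delta'\,(f_1'-f_1)]\leq0$. Adding these and using \eqref{eq:gap} gives $\E[\mw(f_1-f_1')^2]\leq0$.
\end{proof}

\section{Optimal Information Design}\label{sec:design}
Throughout this section we assume the hypotheses of \cite[Theorem 1]{WA}:
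\begin{equation}\label{eq:range}
D-\frac{K}{\mn}\leq\tau\leq D-\frac{K}{\ma}, \qquad
p>\bar p=\frac{1}{\ma-\mn}\left(\frac{K}{D-\tau}-\mn\right).
\end{equation}
In particular, $0<\tau<D$ and $p>0$. Define
\[
\Delta=(D-\tau)\mbar-K, \qquad
\lo=\frac{\Delta}{p\ma D}, \qquad
\hi=1-\frac{K}{\ma D}-\frac{\tau}{D}.
\]
The condition $p>\bar p$ says that $\Delta>0$. The lower bound on $\tau$ says that $(D-\tau)\mn\leq K$, so $\Delta\leq p\big((D-\tau)\ma-K\big)=p\ma\hi D$. Thus $0<\lo\leq\hi<1$.

The constant $\Delta$ is the expected cost gap that the excess flow has to close. Indeed, by \eqref{eq:gap},
\begin{equation}\label{eq:balance}
\E[\delta]=\Delta-\E[\mw y].
\end{equation}
Our first lemma bounds the spillover needed to close it. Let
\[
v^*=\frac{p\ma D}{\mbar}\,(\lo-\lambda)_+, \qquad
L^*=\frac{\Delta+(1-p)(\ma-\mn)\,v^*}{\ma}.
\]

\begin{lemma}\label{lem:bound}
For any $\pi$, every equilibrium flow $f$ satisfies $L(\pi,f)\geq L^*$.
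\end{lemma}

\begin{proof}
Let $u=\sum_s\pi(s|\sa)\,y(s)_+$ and $v=\sum_s\pi(s|\sn)\,y(s)_+$ be the average spillovers in states $\sa$ and $\sn$. By \eqref{eq:impact},
\begin{equation}\label{eq:uv}
u-v=\big(\pi(\sa|\sa)-\pi(\sa|\sn)\big)\big(y(\sa)_+-y(\sn)_+\big)\leq\lambda D.
\end{equation}
Proposition~\ref{prop:BWE} and \eqref{eq:balance} now give
\begin{equation}\label{eq:chain}
\Delta=\E[\mw y]\;\leq\;\E[\mw y_+]=\mbar v+p\ma(u-v)\;\leq\;\mbar v+p\ma\lambda D.
\end{equation}
Since $\Delta=p\ma\lo D$ and $v\geq0$, it follows that $v\geq v^*$. Therefore
\begin{equation}\label{eq:loss}
\ma L(\pi,f)=\E[\mw y_+]+(1-p)(\ma-\mn)\,v
\end{equation}
is at least $\Delta+(1-p)(\ma-\mn)v^*=\ma L^*$.
\end{proof}

To attain the bound, let $\ell=\min\{\lambda,\hi\}$, and define $\pi^*$ and $f^*$ by
\begin{equation}\label{eq:candidate}
\pi^*(\sa|\sn)=0, \quad
\pi^*(\sa|\sa)=\frac{\lo}{\max\{\lo,\ell\}}, \quad
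f_2^*(\sn)=\tau+v^*, \quad
f_2^*(\sa)=\tau+v^*+\ell D.
\end{equation}
Whenever signal $\sa$ is active and is sent only in state $\sa$, as it is here, \eqref{eq:gap} gives
\begin{equation}\label{eq:alarm}
d(\sa)=\ma\big(\hi D-y(\sa)\big).
\end{equation}

\begin{lemma}\label{lem:attain}
The flow $f^*$ is an equilibrium flow under $\pi^*$, and $L(\pi^*,f^*)=L^*$.
\end{lemma}

\begin{proof}
Since $p\ma\leq\mbar$, the excess flow of $f^*$ satisfies
\begin{equation}\label{eq:between}
0\leq y(\sn)\leq y(\sa)\leq\big((\lo-\lambda)_++\ell\big)D=\max\{\lo,\ell\}D\leq\hi D.
\end{equation}
Since $\pi^*(\sa|\sa)\,\ell=\min\{\lo,\lambda\}$, it also satisfies
\[
\E[\mw y]=\mbar v^*+p\,\pi^*(\sa|\sa)\,\ma\ell D=p\ma D\big((\lo-\lambda)_++\min\{\lo,\lambda\}\big)=\Delta.
\]
As $y\geq0$ and $v=v^*$, the identity \eqref{eq:loss} gives $L(\pi^*,f^*)=L^*$.

To realize $f^*$, let a mass $\ell D$ of population 1 follow the signal, taking $r_2$ after $\sa$ and $r_1$ after $\sn$. All other players ignore the signal: a mass $f_2^*(\sn)$ takes $r_2$, and a mass $D-f_2^*(\sa)$ takes $r_1$. These two masses sum to $(1-\ell)D$. They are positive, since by \eqref{eq:between} they are at least $\tau$ and $K/\ma$, respectively.

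By \eqref{eq:balance}, $\E[\delta]=0$, so population 2 is indifferent. By \eqref{eq:alarm} and \eqref{eq:between}, $d(\sa)\geq0$, and hence $d(\sn)\leq0$ if $\sn$ is active. Following the signal is therefore optimal. Some of population 1 ignores the signal only if $\lambda>\hi$. In that case $y(\sa)=\hi D$, so $d$ vanishes at every active signal and these players are indifferent too.
\end{proof}

The two lemmas solve the design problem. We state the solution in the three regimes of \cite{WA}: $\Lambda_1=[0,\lo)$, $\Lambda_2=[\lo,\hi)$, and $\Lambda_3=[\hi,1]$.

\begin{theorem}[Wu and Amin]\label{thm:main}
Assume \eqref{eq:assume} and \eqref{eq:range}. For every $\lambda\in[0,1]$, an optimal information structure is given by
\[
\pi^*(\sa|\sn)=0, \qquad \pi^*(\sn|\sn)=1, \qquad \pi^*(\sn|\sa)=1-\pi^*(\sa|\sa),
\]
where $\pi^*(\sa|\sa)$, the equilibrium flow, and the average spillover are as follows.

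\noindent In regime $\Lambda_1$,
\[
\pi^*(\sa|\sa)=1, \qquad f_2^*(\sn)=D-\frac{K+\lambda Dp\ma}{\mbar}, \qquad f_2^*(\sa)=f_2^*(\sn)+\lambda D,
\]
and the average spillover, which strictly decreases in $\lambda$ if $p<1$, is
\[
L(\pi^*,f^*)=D-\tau-\frac{K}{\mbar}-\frac{p(1-p)(\alpha_1^{\sa}-\alpha_1^{\sn})\lambda D}{\mbar}.
\]
In regime $\Lambda_2$,
\[
\pi^*(\sa|\sa)=\frac{\Delta}{\lambda D\ma p}, \qquad f_2^*(\sn)=\tau, \qquad f_2^*(\sa)=\tau+\lambda D.
\]
In regime $\Lambda_3$,
\[
\pi^*(\sa|\sa)=\frac{\Delta}{\big((D-\tau)\ma-K\big)p}, \qquad f_2^*(\sn)=\tau, \qquad f_2^*(\sa)=D-\frac{K}{\ma}.
\]
In both $\Lambda_2$ and $\Lambda_3$, $L(\pi^*,f^*)=\Delta/\ma$, independently of $\lambda$.

The equilibrium flow under $\pi^*$ is unique at every active signal. If $\lambda>0$ and $p<1$, then $\pi^*$ is the only optimal information structure.
\end{theorem}

\begin{proof}
The pair \eqref{eq:candidate} is optimal by Lemmas~\ref{lem:bound} and~\ref{lem:attain}, and its flow is unique by Proposition~\ref{prop:BWE}. In $\Lambda_1$, we have $\ell=\lambda$, $v^*=(\Delta-p\ma\lambda D)/\mbar$, and $L(\pi^*,f^*)=v^*+p\lambda D$. In $\Lambda_2$ and $\Lambda_3$, we have $v^*=0$ and $\pi^*(\sa|\sa)=\lo/\ell$, with $\ell=\lambda$ and $\ell=\hi$, respectively. Substitution gives the stated formulas.

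For the last claim, let $\lambda>0$ and $p<1$, and let $(\pi,f)$ be optimal. Both terms on the right of \eqref{eq:loss} must equal their lower bounds, so $\E[\mw y_+]=\Delta$ and $v=v^*$. By \eqref{eq:chain}, $y\geq0$ at active signals, and
\[
u-v=\frac{\Delta-\mbar v^*}{p\ma}=\min\{\lo,\lambda\}D>0.
\]
In $\Lambda_1$, this is equality in \eqref{eq:uv}. It forces $\pi(\sa|\sa)-\pi(\sa|\sn)=1$, so $\pi=\pi^*$.

In $\Lambda_2$ and $\Lambda_3$, we have $v=0$ and $u=\lo D$. Both factors in \eqref{eq:uv} are positive, so $y(\sa)>0$. Then $v=0$ forces $\pi(\sa|\sn)=0$ and $y(\sn)=0$. Thus both signals are active and $\pi(\sa|\sa)\,y(\sa)=\lo D$, and it remains to show that $y(\sa)=\ell D$. Since $y(\sa)>y(\sn)$, some of population 1 uses $r_2$ after $\sa$, so $d(\sa)\geq0$. By \eqref{eq:impact} and \eqref{eq:alarm}, $y(\sa)\leq\ell D$. If $d(\sa)=0$, then $y(\sa)=\hi D$. If $d(\sa)>0$, then $d(\sn)<0$, all of population 1 follows the signal, and $y(\sa)=\lambda D$. In either case $y(\sa)=\ell D$, so $\pi=\pi^*$.
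\end{proof}

We add two comments. Firstly, the conditions for uniqueness cannot be dropped. If $\lambda=0$ or $p=1$, the constant excess flow $y=\Delta/\mbar=L^*$ is an equilibrium under every $\pi$, so every structure is optimal. Note also that $\lo=\hi$ if $p=1$ or $\tau=D-K/\mn$. Regime $\Lambda_2$ is then empty, and the proof applies unchanged.

Secondly, more signals do not help. Suppose that population 1 observes a common signal from any finite set. The proof of Proposition~\ref{prop:BWE} is unchanged. The inequality $u-v\leq\lambda D$ still holds, because $u$ and $v$ are averages of the numbers $y(s)_+$, any two of which differ by at most $\lambda D$. Hence Lemma~\ref{lem:bound} holds, and $\pi^*$ remains optimal.

\begin{example}
In the example of \cite{WA}, $c_1^{\sa}(f_1)=3f_1+15$, $c_1^{\sn}(f_1)=f_1+15$, $c_2(f_2)=2f_2+20$, $D=10$, $\tau=2.5$, and $p=0.3$. Here $\Delta=2$, and \eqref{eq:chain} and \eqref{eq:loss} give
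\[
2\leq3.6\,v+15\lambda, \qquad 5L\geq2+1.4\,v.
\]
The minimum spillover is $L^*=\frac25+\frac{7}{90}(2-15\lambda)_+$, which stops decreasing at $\lo=2/15$.
\end{example}

\section{Concluding Remarks}
We proved the theorem of Wu and Amin by matching one lower bound with one equilibrium. The proof also separates the roles of the two regime boundaries. The boundary $\lo$ comes from the lower bound: it is the smallest informed fraction that can close the expected cost gap with no spillover in the nominal state. The boundary $\hi$ comes from the construction: it is the largest fraction willing to move to $r_2$, on top of the flow $\tau$, during a known incident. This is why $\hi$ affects the optimal signal but not the minimum spillover. Our argument uses two routes and a signal common to all informed travelers, and we make no claim about larger networks or individual route recommendations.

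\begin{thebibliography}{99}

\bibitem{WA}
M.~Wu and S.~Amin, ``Information design for regulating traffic flows under uncertain network state,'' in \emph{57th Annual Allerton Conference on Communication, Control, and Computing}, 2019. arXiv:1908.07105.

\bibitem{KG}
E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{American Economic Review}, vol.~101, no.~6, pp.~2590--2615, 2011.

\bibitem{WLA}
M.~Wu, J.~Liu, and S.~Amin, ``Informational aspects in a class of Bayesian congestion games,'' in \emph{American Control Conference}, 2017.

\bibitem{WAO}
M.~Wu, S.~Amin, and A.~E. Ozdaglar, ``Value of information in Bayesian routing games,'' \emph{Operations Research}, vol.~69, no.~1, pp.~148--163, 2021. arXiv:1808.10590.

\bibitem{Smith}
M.~J. Smith, ``The existence, uniqueness and stability of traffic equilibria,'' \emph{Transportation Research Part B}, vol.~13, no.~4, pp.~295--304, 1979.

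\bibitem{Dafermos}
S.~Dafermos, ``Traffic equilibrium and variational inequalities,'' \emph{Transportation Science}, vol.~14, no.~1, pp.~42--54, 1980.

\bibitem{Kolotilin}
A.~Kolotilin, ``Optimal information disclosure: A linear programming approach,'' \emph{Theoretical Economics}, vol.~13, no.~2, pp.~607--635, 2018.

\bibitem{DM}
P.~Dworczak and G.~Martini, ``The simple economics of optimal persuasion,'' \emph{Journal of Political Economy}, vol.~127, no.~5, pp.~1993--2048, 2019.

\bibitem{DKM}
S.~Das, E.~Kamenica, and R.~Mirka, ``Reducing congestion through information design,'' in \emph{55th Annual Allerton Conference on Communication, Control, and Computing}, 2017.

\bibitem{GHKK}
S.~M. Griesbach, M.~Hoefer, M.~Klimm, and T.~Koglin, ``Public signals in network congestion games,'' arXiv:2205.09823, 2022.

\bibitem{ZS}
Y.~Zhu and K.~Savla, ``Information design in non-atomic routing games with partial participation: Computation and properties,'' arXiv:2005.03000, 2020.

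\bibitem{Wu}
M.~Wu, \emph{Information, Learning and Incentive Design for Urban Transportation Networks}, Ph.D. thesis, Massachusetts Institute of Technology, 2021.

\end{thebibliography}

\end{document}
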